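\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\correct}{\textsc{Correct}}
\newcommand{\inc}{\textsc{Incorrect}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Learning and Forgetting in Asynchronous Majority Dynamics\\ on Trees with Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous majority dynamics, each agent holds a private signal that is correct with probability $1/2+\delta$, and at random times announces the majority of her neighbors' announcements. Bahrani, Immorlica, Mohan and Weinberg analyze this process in preferential attachment trees by showing that most agents stop changing their minds early. We show that no such guarantee holds for an individual agent in a general tree when $\delta$ is a sufficiently small positive constant.

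The probability that a given agent in an infinite bounded-degree tree is correct at time $t$ can follow, to within $\varepsilon$ and for all large $t$, any curve with values in $[1/2,1]$ that is Lipschitz in $\ln t$. Here $\delta$ must be small in terms of $\varepsilon$ and the Lipschitz constant, and the tree depends on $\delta$. In particular, the dynamics need not converge. In a tree with $n$ nodes, an agent can be correct with probability $1-\varepsilon$ after $\Omega(n\ln n)$ steps and still end up incorrect with probability $1/2-\varepsilon$. In contrast, if $\delta$ is close enough to $1/2$ in terms of the maximum degree, the time of each agent's last change has an exponential tail.
\end{abstract}

\section{Introduction}

Suppose that a person has talked with her friends for a long time and is by now very likely to hold the right opinion. No new evidence enters the network. Can further conversation make her lose what she has learned?

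We study this question for \emph{asynchronous majority dynamics}~\cite{FILW}. Every node of a network has an independent private signal, which is \correct{} with probability $1/2+\delta$ and \inc{} otherwise. Nobody has a public opinion at the start. Nodes are then selected at random, and a selected node announces the majority opinion among her neighbors, using her signal to break ties. We measure time so that each node is selected once per unit on average. In a network with $n$ nodes, a unit of time is thus about $n$ steps.

Trees look like the setting in which such a loss is least likely. There are no cycles around which an error could circulate, and the branches at a node draw on disjoint sets of signals, each of which favors the truth. The known results agree with this picture. Bahrani, Immorlica, Mohan and Weinberg~\cite{BIMW} prove that preferential attachment trees and balanced $M$-ary trees end in a \correct{} majority with high probability. Their main argument first finds a \correct{} majority after $\Theta(n\ln n/\ln\ln n)$ steps, which works in every tree. It then shows that most nodes are \emph{finalized} by that time, meaning that they never change again. This second part applies to nodes with small, shallow subtrees, and they identify it as the main obstacle to treating other trees. It is natural to hope that the restriction can be removed, so that each node of each tree is likely to finalize quickly. We show that it cannot.

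\subsection{Our Results and Techniques}

Call $t\mapsto\Pr[v\text{ is \correct{} at time }t]$ the \emph{learning curve} of $v$. By a theorem of Mossel, Neeman and Tamuz~\cite{MNT}, a node that has announced is \correct{} with probability at least $1/2+\delta$. Our main result says that for weak signals, and on a logarithmic time scale, this is essentially the only constraint.

\begin{theorem}\label{thm:curve}
For all $\varepsilon,L>0$ there are $\delta_0>0$ and $t_*$ such that the following holds. Let $0<\delta<\delta_0$, and let $f:[1,\infty)\to[1/2,1]$ satisfy $|f(s)-f(t)|\le L|\ln(s/t)|$. Then there is a (possibly infinite) tree of bounded degree with a node $v$ such that
\[
\bigl|\Pr[v\text{ is \correct{} at time }t]-f(t)\bigr|\le\varepsilon\qquad\text{for all }t\ge t_*.
\]
\end{theorem}

For example, with $f(t)=\frac34+\frac14\sin(\ln t)$ the node learns the truth and forgets it infinitely often. Note that $\delta$ is a fixed constant while $t\to\infty$. The same construction gives the following two statements.

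\begin{theorem}\label{thm:never}
For every $\varepsilon>0$ and every sufficiently small $\delta>0$, there are constants $\Delta,C,c>0$ such that:
\begin{itemize}
\item[(a)] There is an infinite tree of maximum degree at most $\Delta$ in which, almost surely, infinitely many nodes change their announcement infinitely often.
\item[(b)] For every large $n$ there is a tree with $n$ nodes, maximum degree at most $\Delta$ and diameter $O(\ln n)$, containing a node $v$ with the following behavior. For each $T\in[Cn,\,cn\ln n]$, $v$ is \correct{} after $T$ steps with probability at least $1-\varepsilon$. Yet her final announcement is \inc{} with probability at least $1/2-\varepsilon$.
\end{itemize}
\end{theorem}

For a given degree bound, these phenomena disappear when signals are accurate enough.

\begin{theorem}\label{thm:accurate}
For every $\Delta$ there are $\delta_1<1/2$ and $C,c>0$ such that the following holds for $\delta\ge\delta_1$. In every finite or infinite tree of maximum degree at most $\Delta$, each node changes her announcement after time $t$ with probability at most $Ce^{-ct}$. In particular, such a tree with $n$ nodes stabilizes in $O(n\ln n)$ steps with probability $1-o(1)$, whatever its diameter.
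\end{theorem}

So on the tree of Theorem~\ref{thm:never}(a), the dynamics fails to converge for one positive value of $\delta$ and converges for another.

\paragraph*{Limits of Prior Tools.} Theorem 4 of~\cite{BIMW} bounds the time until a node stops reacting to her descendants in terms of their number and depth. The node in Theorem~\ref{thm:never}(b) is driven by her descendants whatever her parent does, so this dependence cannot be dropped, even for bounded degrees. She is almost certainly \correct{} at the horizon $n\ln n/(32\ln\ln n)$ used in~\cite{BIMW}, and her final opinion is almost a coin flip. The parameters are essentially best possible: her error probability cannot exceed $1/2$, and a tree of diameter $O(\ln n)$ stabilizes in $O(n\ln n)$ steps~\cite[Corollary 1]{BIMW}. Our examples concern individual nodes. They do not contradict the conjecture of~\cite{BIMW} that every large tree ends in a \correct{} majority.

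\paragraph*{New Tools.} The difficulty is to carry the state of ``knowing nothing'' through unboundedly many levels of a tree. A layer of ordinary majorities that is sensitive enough to keep a message alive also amplifies the bias $\delta$, and after enough layers everything is \correct{}. No reliably \inc{} node is available to cancel this bias.

Our solution is a \emph{latch}. This is a node whose first announcement is nearly a fair coin flip, and whose children store that announcement permanently. From then on she behaves as if she had one heavy neighbor with a random opinion. A strong \correct{} input overrides this neighbor, and when the input weakens she returns to her coin flip. Small biases are therefore discarded instead of amplified. A deep \emph{filter} hides the input until the coin flip has been stored. Storage relies on subtrees that change their minds many times before they freeze. The same subtrees let us build a \emph{source}, which is \correct{} for a while and then forgets once. Theorem~\ref{thm:curve} follows by placing sources at suitable depths below a chain of latches and filters.

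\subsection{Related Work}

\paragraph*{Asynchronous Majority Dynamics.} The model is due to Feldman, Immorlica, Lucier and Weinberg~\cite{FILW}, who treat bounded-degree expanders. Later work treats trees~\cite{BIMW} and binomial random graphs~\cite{MP}. The failures exhibited in these papers are cascades that begin with the first few announcements in a dense subgraph.

\paragraph*{Convergence in Infinite Graphs.} The closest work concerns the variant in which all nodes start with a public opinion. Tamuz and Tessler~\cite{TT}, extending work of Moran and of Ginosar and Holzman, prove convergence under a growth condition, and bound the number of changes of each node. Benjamini et al.~\cite{BCOTT} prove convergence to period two for synchronous updates in unimodular transitive graphs. In the other direction, Tessler and Louidor (see~\cite{TT}) show that some nodes of an even-degree regular tree change infinitely often when opinions are unbiased and ties are broken by fresh coin flips. Our signals are biased, ties bring in no fresh randomness, and even the \emph{distribution} of an opinion fails to converge. We know of no earlier example of this kind in a tree.

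\paragraph*{Slow Stabilization.} Benjamini, Zakharov and Zhukovskii~\cite{BZZ} study the stabilization time of synchronous dynamics in finite trees. Papp and Wattenhofer~\cite{PW} construct graphs that stabilize slowly from a random start under an adversarial update order. These results concern the last change anywhere in the graph, while ours concern a node specified in advance.

\paragraph*{Borrowed Ideas.} Conditioning on the trajectory of a parent, and taking Gaussian limits at large degree, are central to the work of Kanoria and Montanari on regular trees~\cite{KM}. Lemma~\ref{lem:flicker} uses the familiar noise sensitivity of iterated majority (see~\cite{OD}). Encoding a bit in the average of a bundle and restoring it at every level goes back to von Neumann~\cite{vN}. Our storage cell resembles the C-element of asynchronous circuits~\cite{MB}.

\section{Model and Preliminaries}\label{sec:prelim}

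We write $+1$ for \correct{}, $-1$ for \inc{}, and $0$ for a node that has not announced. The signals $X(v)\in\{\pm1\}$ are independent, with $\Pr[X(v)=1]=1/2+\delta$. Each node has an independent Poisson clock of rate $1$, and starts with $C^0(v)=0$. When the clock of $v$ rings at time $t$, she sets
\[
C^t(v)=\sgn\Bigl(\sum_{u\in N(v)}C^{t-}(u)+\tfrac12X(v)\Bigr).
\]
In a finite tree the successive rings are at independent uniform nodes, and these are the steps of~\cite{FILW,BIMW}. Throughout, $\alpha(t)=1-e^{-t}$ is the probability that a node has announced by time $t$, and $\Gamma_k$ is the $k$th point of a rate-one Poisson process.

The process is \emph{local}. With degrees at most $\Delta$, the probability that a chain of successive rings reaches $v$ from distance $k$ by time $t$ is at most $(\Delta t)^k/k!$. Hence the process is well defined in an infinite tree of bounded degree. On bounded time intervals, it is the limit of the processes in finite trees that agree with that tree on growing balls.

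\subsection{Tools from Prior Work}

\begin{fact}[\cite{FILW}]\label{fact:finite}
In a finite tree only finitely many changes occur, even if one node is frozen at a constant value.
\end{fact}

Indeed, every change between $+1$ and $-1$ increases $\sum_{uv\in E}C(u)C(v)+\frac12\sum_vX(v)C(v)$ by at least $1$.

The next fact is needed only for Theorem~\ref{thm:accurate}. Let $T(u,u)$ be the first ring of $u$. For $v\ne u$, let $T(u,v)$ be the first ring of $v$ after $T(u,x)$, where $x$ precedes $v$ on the path from $u$. Thus $T(u,v)$ is distributed as $\Gamma_{d(u,v)+1}$.

\begin{fact}[{\cite[Proposition 1]{BIMW}}]\label{fact:chain}
If a node $v$ of a finite tree changes at time $t$, then $t=T(u,v)$ for some $u$ such that every node on the path from $u$ to $v$, other than $u$, switches between $+1$ and $-1$ at some time.
\end{fact}

\section{Key Concepts}\label{sec:concepts}

Influence in a tree runs both ways along every edge. We deal with this by proving statements about a subtree that hold whatever its parent does.

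\begin{definition}
Let $H$ be a rooted tree. Its \emph{envelopes} $Y^-_H(t)$ and $Y^+_H(t)$ are the values of the root when it is given one extra neighbor, frozen at $-1$ or $+1$ respectively. Its \emph{profiles} are $m_H^\pm(t)=\E Y_H^\pm(t)$, with $m_H^\pm(t)=0$ for $t<0$. We say that $H$ is
\begin{itemize}
\item \emph{$\varepsilon$-neutral} at $t$ if $-\varepsilon\le m_H^-(t)\le m_H^+(t)\le\varepsilon$;
\item \emph{$\varepsilon$-informed} at $t$ if $m_H^-(t)\ge1-\varepsilon$.
\end{itemize}
\end{definition}

The update rule is monotone. By induction on the rings, the evolution of a subtree is therefore a nondecreasing function of its parent's trajectory. In particular, when $H$ hangs from a node of a larger tree, its root always lies between $Y_H^-$ and $Y_H^+$. The envelopes depend only on the clocks and signals in $H$, so envelopes of disjoint subtrees are independent. Also, $\E Y_H^\pm(t)^2=\alpha(t)$.

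Let $\Sigma^\pm(s)$ be the sum of the corresponding envelopes over the children of the root. Conditioning on the last ring of the root gives
\begin{equation}\label{eq:last}
\int_0^te^{s-t}\,\E\sgn\bigl(\Sigma^-(s)-\tfrac32\bigr)\,ds\;\le\; m_H^-(t)\;\le\; m_H^+(t)\;\le\;\int_0^te^{s-t}\,\E\sgn\bigl(\Sigma^+(s)+\tfrac32\bigr)\,ds.
\end{equation}

\begin{definition}
A \emph{gadget} $\mathcal G$ with $k$ inputs is a finite rooted tree in which some leaves are \emph{slots}, labeled from $1$ to $k$. Its \emph{output} $\mathcal G(H_1,\dots,H_k)$ is the tree obtained by replacing each slot labeled $i$ with a separate copy of the rooted tree $H_i$.
\end{definition}

Until Section~\ref{sec:wrapup}, \emph{the non-slot nodes of every gadget have fair signals}. Inputs are arbitrary bounded-degree trees with independent signals of any biases. If a gadget has $s$ non-slot nodes, then giving them bias $\delta$ changes the output profiles by at most $2s\delta$, by coupling the signals. This bound is uniform over times and inputs.

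The simplest gadget is a star rooted at its center. Let $Z$ be the sum of the leaves at the first ring of the center, when each announced leaf shows its signal. If $|Z|\ge2$, the center announces $\sgn Z$ and leaves only ever move toward this value. So the center keeps it forever, whatever her parent does, and we say that the star is \emph{locked}. As the number of leaves grows:
\begin{itemize}
\item With fair signals, $Z$ is symmetric and $\Pr[|Z|\ge2]\to1$. We call this star a \emph{coin}. A large coin is $\eta$-neutral at all times, for any desired $\eta>0$.
\item With a fixed bias $\delta>0$, $\Pr[Z\ge2]\to1$. We call this star a \emph{beacon}. A large beacon has $m^-(t)\ge\alpha(t)-\eta$ for all $t\geq 0$. Beacons will be used only as inputs.
\end{itemize}

We also need subtrees that keep changing for a long time. The following lemma is proved in Appendix~\ref{app:concepts}. Late first announcements make tiny changes to a sum of coins, and a few layers of majorities magnify these until values at distant times are nearly uncorrelated.

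\begin{lemma}[Flickers]\label{lem:flicker}
For all integers $R,Q\ge1$ and all $T,\eta>0$, there are a finite rooted tree $F$ with fair signals and a time $T'$ with the following properties.
\begin{itemize}
\item $F$ is $\eta$-neutral at all times.
\item Take $R$ disjoint copies of $F$ and a list of $Q$ distinct nodes outside them. With probability at least $1-\eta$, there is a subinterval of $[T,T']$ throughout which all $R$ upper envelopes equal $-1$, and during which the listed nodes ring in order.
\end{itemize}
\end{lemma}

Flickers are useful because of the following observation.

\begin{lemma}[Ratchet]\label{lem:ratchet}
Let $c$ have $h$ leaf children and $h$ further children, called drivers. Suppose that the sum of all her other neighbors is negative throughout a period. Suppose also that within this period, while all drivers show $-1$, node $c$ rings and then each of the leaves rings. Then $c$ and the leaves show $-1$ for the rest of the period.
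\end{lemma}
\begin{proof}
If either the drivers or the leaves all show $-1$, the neighbors of $c$ sum to at most $-h+h-1$. So $c$ turns to $-1$, the leaves copy her, and from then on they keep her there.
\end{proof}

\section{Forgetting Once}\label{sec:source}

In this section we build a node that knows the truth for a while and then loses it. She is a ratchet whose drivers are almost always \correct{}, so she starts out \correct{}. Her other children are coins. Sooner or later all drivers are \inc{} together, and from then on she follows the coins. The proof is in Appendix~\ref{app:source}.

\begin{proposition}[Source]\label{prop:source}
For all $\varepsilon,W>0$ there are a one-input gadget, a number $\eta>0$ and times $t_0,t_1$ such that the following holds. If the input has $m^-(t)\ge\alpha(t)-\eta$ for all $t\geq 0$, then the output has $m^-\ge-\varepsilon$ at all times, is $\varepsilon$-informed on $[t_0,t_0+W]$, and is $\varepsilon$-neutral on $[t_1,\infty)$.
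\end{proposition}

The size of this gadget grows with $W$, so a fixed $\delta$ allows only a bounded $W$. The remaining task is to postpone its effect for arbitrarily long, using one gadget of fixed size repeatedly.

\section{Relaying a Profile}\label{sec:relay}

All proofs for this section are in Appendix~\ref{app:relay}. We begin with a cell that stores its parent's first announcement. For $\zeta\in\{\pm1\}$ and times $S<T_*$, let $\pi_{S,\zeta}$ be the trajectory that equals $0$ before $S$, equals $\zeta$ on $[S,T_*]$, and equals $-\zeta$ afterwards.

\begin{lemma}[Cell]\label{lem:cell}
For every $w$ there are a time $T_*>w$ and a finite tree with fair signals and root $c$ such that the following holds. If $S\le w$ and the parent of $c$ follows $\pi_{S,\zeta}$, then:
\begin{itemize}
\item[(a)] $\zeta\,\E C^t(c)>0$ for all $t\in(S,T_*]$;
\item[(b)] with probability at least $9/10$, $C^t(c)=\zeta$ for all $t\ge T_*$.
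\end{itemize}
\end{lemma}

A latch is a node whose children are many cells and twice as many slots. It restores a degraded profile, provided that the input is very close to neutral while the cells are recording.

\begin{lemma}[Latch]\label{lem:latch}
For every $\varepsilon>0$ there are a one-input gadget and numbers $w\ge5$, $T_*$ and $\eta\in(0,1/10)$ such that the following holds. Suppose that the input is $\eta$-neutral on $[0,T_*]$ and has $m^-\ge-1/4$ at all times. Then the output:
\begin{itemize}
\item has $m^-\ge-\varepsilon$ at all times;
\item is $\varepsilon$-neutral at $t$ if the input has $m^+\le1/4$ on $[t-w,t]$;
\item is $\varepsilon$-informed at $t$ if the input has $m^-\ge3/4$ on $[t-w,t]$.
\end{itemize}
\end{lemma}

Latches cannot be stacked directly, because $\eta$ is much smaller than $\varepsilon$. We bridge the gap with a delay. Let $\psi(x)=\operatorname{erf}(\sqrt\pi\,x/2)$. This function is odd, increasing and $1$-Lipschitz, with $\psi'(0)=1$ and $\psi(2)>0.98$. For bounded measurable $g$ on $[0,\infty)$, define
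\[
(\Psi g)(t)=\int_0^te^{s-t}\,\psi\Bigl(\frac{g(s)}{\sqrt{\alpha(s)}}\Bigr)ds,
\qquad
(\Lambda g)(t)=\int_0^te^{s-t}\,\frac{g(s)}{\sqrt{\alpha(s)}}\,ds.
\]
Both operators are monotone, and $|\Psi g-\Psi g'|\le\Lambda|g-g'|$. A node with many coins and comparatively few slots implements $\Psi$.

\begin{lemma}[Averaging]\label{lem:average}
For all weights $a_1,\dots,a_k>0$ and $\eta>0$, there is a $k$-input gadget whose output satisfies, for all inputs and at all times,
\[
\Psi\Bigl(\sum_ia_im^-_{H_i}\Bigr)-\eta\;\le\; m^-\;\le\; m^+\;\le\;\Psi\Bigl(\sum_ia_im^+_{H_i}\Bigr)+\eta.
\]
\end{lemma}

On very small profiles $\Psi$ acts as $\Lambda$, and $\Lambda^\ell$ is essentially a delay by $\Gamma_\ell$.

\begin{lemma}[Filter]\label{lem:filter}
There is an absolute constant $C_0\ge1$ such that for all $k\ge1$, $t\ge0$ and measurable $B\subseteq[0,\infty)$,
\begin{equation}\label{eq:delay}
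\Pr[t-\Gamma_k\in B]\;\le\;(\Lambda^k\one_B)(t)\;\le\; C_0\Pr[t-\Gamma_k\in B]^{1/3}.
\end{equation}
Moreover, for all $\ell\ge1$ and $\eta>0$ there is a two-input gadget whose output satisfies
\[
\Psi(10\Lambda^\ell g^-)-\eta\le m^-\le m^+\le\Psi(10\Lambda^\ell g^+)+\eta,
\qquad\text{where } g^\pm=\tfrac12(m^\pm_{H_1}+m^\pm_{H_2}).
\]
\end{lemma}

A filter followed by a latch gives the main result of this section. Its output has smaller error than its inputs, and informed intervals do not shrink, so it can be iterated forever.

\begin{proposition}[Relay]\label{prop:relay}
For every $0<\varepsilon\le1/(100C_0)$ there are an integer $\ell\ge1$ and a two-input gadget $\mathcal R$ such that the following holds. If both inputs have $m^-\ge-\varepsilon$ at all times, then the output:
\begin{itemize}
\item[(a)] has $m^-\ge-\varepsilon/2$ at all times;
\item[(b)] is $\varepsilon/2$-neutral at $t$ if both inputs are $\varepsilon$-neutral on $[t-(1+\varepsilon)\ell,\,t-(1-\varepsilon)\ell]$;
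\item[(c)] is $\varepsilon/2$-informed on $I+\ell$ if one input is $\varepsilon$-informed on an interval $I$ of length $\ell$.
\end{itemize}
\end{proposition}

\section{Wrapping Up: Prescribing the Learning Curve}\label{sec:wrapup}

From now on every signal has bias $\delta$. We first construct a node that is informed on a prescribed set of times and neutral away from it.

\begin{proposition}\label{prop:program}
For every $\varepsilon\in(0,1)$ there are $\delta_0>0$ and $t_*$, and for every $\delta\in(0,\delta_0)$ there is $\Delta$, such that the following holds. For every $A\subseteq[0,\infty)$ there is a rooted tree of maximum degree at most $\Delta$ that has $m^-\ge-\varepsilon$ at all times and, for $t\ge t_*$:
\begin{itemize}
\item is $\varepsilon$-informed at $t$ if $t\in A$;
\item is $\varepsilon$-neutral at $t$ if $\dist(t,A)>\varepsilon t$.
\end{itemize}
If $A\subseteq[0,\tau]$ with $\tau\ge1$, the tree is finite and has depth $O(\tau)$, with a constant depending only on $\varepsilon$.
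\end{proposition}

\begin{proof}
We fix the parts in the following order. Let $\gamma=\min\{\varepsilon/3,1/(100C_0)\}$. Take $\mathcal R$ and $\ell$ from Proposition~\ref{prop:relay} with error $\gamma$. Take the source of Proposition~\ref{prop:source} with error $\gamma/2$ and $W=\ell$, and put $I=[t_0,t_0+\ell]$. Take a coin that is $\gamma/2$-neutral at all times. Choose $\delta_0$ so that a bias $\delta<\delta_0$ changes the output profiles of each of these three gadgets by at most $\gamma/2$. Finally, given $\delta$, fill the slots of the source with large enough beacons. All conclusions about the three gadgets now hold for biased signals, with $\gamma$ in place of $\gamma/2$.

Call an integer $i\ge1$ \emph{active} if $I+i\ell$ meets $A$. Let $B_i$ be the source if $i$ is active, and the coin otherwise. For an integer $D$, let $H_D$ be the coin and define
\[
H_j=\mathcal R(H_{j+1},B_{j+1}),\qquad j=D-1,\dots,0.
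\]
The degrees are bounded independently of $A$ and $D$. Downward induction on $j$, using the three parts of Proposition~\ref{prop:relay}, shows that:
\begin{itemize}
\item $H_j$ has $m^-\ge-\gamma$ at all times;
\item $H_j$ is $\gamma$-neutral outside the union, over active $i\in(j,D]$, of the intervals
\[
\bigl[(1-\gamma)(i-j)\ell,\;(1+\gamma)(i-j)\ell+t_1\bigr];
\]
\item $H_j$ is $\gamma$-informed on $I+(i-j)\ell$ for every active $i\in(j,D]$.
\end{itemize}
If $A\subseteq[0,\tau]$, take $H_0$ with $D=\lceil\tau/\ell\rceil$. Otherwise let $D\to\infty$. The trees $H_0$ agree on growing balls, and by locality the three properties pass to the limiting tree.

Every $t\in A$ with $t\ge t_0+\ell$ lies in $I+i\ell$ for an active $i$, so the tree is $\gamma$-informed at $t$. If the tree is not $\gamma$-neutral at $t$, then $t\in[(1-\gamma)i\ell,(1+\gamma)i\ell+t_1]$ for an active $i$. In that case
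\[
\dist(t,A)\le\gamma i\ell+t_0+t_1+\ell\le\frac{\gamma t}{1-\gamma}+t_0+t_1+\ell,
\]
which is at most $\varepsilon t$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $b=2f-1$, and fix an integer $K\ge\max\{2,2/\varepsilon\}$. Put $x_k=\psi^{-1}(k/K)$ for $0\le k<K$. For $1\le k<K$, let $G_k$ be the tree of Proposition~\ref{prop:program} for the set $A_k=\{t\ge1:b(t)\ge k/K\}$ and an error $\gamma$. We choose $\gamma$ so small that $\gamma x_{K-1}\le1/K$, and that $|b(s)-b(s')|\le1/K$ whenever $|s-s'|\le2\gamma s$. This choice depends only on $K$ and $L$.

Fix a large time $s$. Then $G_k$ is $\gamma$-informed at $s$ if $k/K\le b(s)$, and $\gamma$-neutral at $s$ if $k/K>b(s)+1/K$. In all cases its profiles lie in $[-\gamma,1]$. Put $a_k=x_k-x_{k-1}$ and $j=\min\{\lfloor Kb(s)\rfloor,K-1\}$. It follows that
\[
x_j-\frac1K\le\sum_ka_km^\pm_{G_k}(s)\le x_{\min\{j+1,K-1\}}+\frac1K.
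\]
Hence $\psi$ of either sum is within $2/K$ of $b(s)$.

Now apply Lemma~\ref{lem:average} with weights $a_k$ and error $1/(4K)$, and let $v$ be the root. Decrease $\delta_0$ so that the bias changes the profiles of this last gadget by at most $1/(4K)$. As $t\to\infty$, the weight $e^{s-t}$ concentrates on times $s=t-O(1)$, where $\alpha(s)\to1$ and $b(s)-b(t)\to0$. So for all $t$ beyond a threshold depending only on $\varepsilon$ and $L$, both profiles of $v$ are within $3/K$ of $b(t)$. Finally, $\Pr[C^t(v)=1]=(\alpha(t)+\E C^t(v))/2$, which is then within $2/K$ of $f(t)$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
We may assume $\varepsilon<1/10$, and we apply Proposition~\ref{prop:program} with error $\varepsilon/2$.

For (a), let $H$ be the tree for $A=\{4^k:k\ge1\}$. For large $k$ it is informed at $4^k$ and neutral at $2\cdot4^k$, so
\[
\Pr\bigl[Y_H^-(4^k)=1\text{ and }Y_H^+(2\cdot4^k)=-1\bigr]\ge\tfrac12-\varepsilon.
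\]
By Fatou's lemma, infinitely many of these events occur with probability at least $1/2-\varepsilon$. The root then changes infinitely often, whatever her parent does. Hang a copy of $H$ from every node of an infinite path. The envelopes of the copies are independent, so almost surely this happens in infinitely many copies.

For (b), take $A=[0,c\ln n]$. If $c$ is small, the tree has $\Delta^{O(c\ln n)}<n$ nodes. Bring the total to $n$ by attaching a binary tree of logarithmic depth to the root $v$ by one edge. This edge plays the role of the parent edge, so $v$ stays between her envelopes. She is neutral at all large times, which gives the claim about her final announcement.

For $t_*n\le T\le cn\ln n$, she is \correct{} at time $T/n$ with probability at least $1-\varepsilon/2$. The time of step $T$ has mean $T/n$ and variance $T/n^2$. So with probability $1-o(1)$ it lies within $n^{-1/3}$ of $T/n$, and $v$ does not ring in that window. This gives the claim about step $T$.
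\end{proof}

\section{Stabilizing Under Accurate Signals}\label{sec:accurate}

Let $U$ be the set of nodes that ever announce \inc{}. By Fact~\ref{fact:chain}, a late change usually needs a long path inside $U$. For accurate signals, such paths are too rare to offset the growth of the tree. The proof of the next lemma is in Appendix~\ref{app:accurate}.

\begin{lemma}\label{lem:paths}
For every $\Delta\ge2$ there are $\delta_1<1/2$ and $B$ such that the following holds for $\delta\ge\delta_1$. In a finite tree of maximum degree at most $\Delta$, any given path with $k$ nodes lies in $U$ with probability at most $B(2\Delta)^{-k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:accurate}]
Assume $\Delta\ge2$, and first let the tree be finite. The probability that some path with $k$ nodes starting at $v$ lies in $U$ is at most $B2^{-k}$. If none does, Fact~\ref{fact:chain} says that $v$ changes only at times $T(u,v)$ with $d(u,v)<k$. There are at most $\Delta^k$ such nodes $u$, and $\Pr[\Gamma_k>t]\le2^ke^{-t/2}$. Therefore
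\[
\Pr[v\text{ changes after time }t]\le B2^{-k}+(2\Delta)^ke^{-t/2}.
\]
Taking $k=\lceil t/(4\ln(2\Delta))\rceil$ gives the bound $Ce^{-ct}$. For an infinite tree, locality gives the same bound for changes during $(t,t']$, and we let $t'\to\infty$. In a tree with $n$ nodes, a union bound shows that with probability $1-o(1)$ nothing changes after time $(2/c)\ln n$. With probability $1-o(1)$, only $O(n\ln n)$ steps occur by then.
\end{proof}

Two questions remain open. We do not know whether convergence can fail for every $\delta<1/2$ when the degree bound may depend on $\delta$. We also do not know whether some finite trees need $\omega(n\ln n)$ steps to stabilize.

\begin{thebibliography}{99}

\bibitem{BIMW} M.~Bahrani, N.~Immorlica, D.~Mohan, and S.~M. Weinberg. Asynchronous majority dynamics in preferential attachment trees. In \emph{ICALP}, 2020. Statement numbers refer to arXiv:1907.05823.

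\bibitem{BCOTT} I.~Benjamini, S.-O. Chan, R.~O'Donnell, O.~Tamuz, and L.-Y. Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Processes and their Applications}, 2016.

\bibitem{BZZ} I.~Benjamini, G.~Zakharov, and M.~Zhukovskii. Majority dynamics on finite trees. arXiv:2507.04714, 2025.

\bibitem{FILW} M.~Feldman, N.~Immorlica, B.~Lucier, and S.~M. Weinberg. Reaching consensus via non-Bayesian asynchronous learning in social networks. In \emph{APPROX/RANDOM}, 2014.

\bibitem{KM} Y.~Kanoria and A.~Montanari. Majority dynamics on trees and the dynamic cavity method. \emph{Annals of Applied Probability}, 21(5):1694--1748, 2011.

\bibitem{MP} D.~Mohan and P.~Pra{\l}at. Asynchronous majority dynamics on binomial random graphs. In \emph{APPROX/RANDOM}, 2024.

\bibitem{MNT} E.~Mossel, J.~Neeman, and O.~Tamuz. Majority dynamics and aggregation of information in social networks. \emph{Autonomous Agents and Multi-Agent Systems}, 2014.

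\bibitem{MB} D.~E. Muller and W.~S. Bartky. A theory of asynchronous circuits. In \emph{International Symposium on the Theory of Switching}, 1959.

\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PW} P.~A. Papp and R.~Wattenhofer. Stabilization bounds for influence propagation from a random initial state. arXiv:2107.02076, 2021.

\bibitem{TT} O.~Tamuz and R.~J. Tessler. Majority dynamics and the retention of information. \emph{Israel Journal of Mathematics}, 2015.

\end{thebibliography}

\appendix

\section{Omitted Proofs From Section~\ref{sec:concepts}}\label{app:concepts}

\begin{proof}[Proof of Lemma~\ref{lem:flicker}]
We compute the correlations of iterated majorities, show that they become small, and then apply Chebyshev's inequality.

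\paragraph*{Step one: limiting correlations.} For $0<t\le t'$, let $L\le L'$ be the last rings of one Poisson clock before $t$ and before $t'$. Define $r_0(t,t')=\alpha(t)$ and
\[
\rho_j(t,t')=\frac{r_j(t,t')}{\sqrt{\alpha(t)\alpha(t')}},\qquad
r_{j+1}(t,t')=\E\Bigl[\tfrac2\pi\arcsin\rho_j(L,L')\,;\ L\text{ exists}\Bigr].
\]
Inductively, $0\le\rho_j\le1$ and $\rho_j(t,t)=1$. We claim that for each $j$ there is a sequence of finite trees with fair signals that are $o(1)$-neutral uniformly in time, and for which $\E[Y^+(t)Y^+(t')]\to r_j(t,t')$ for all $t\le t'$.

For $j=0$, take growing coins. Given a sequence for $j$, pass to a subsequence whose $K$th tree is $K^{-2}$-neutral, and attach $K$ copies of that tree to a new root. At a fixed time $s$, the two envelopes of a copy differ with probability $(m^+(s)-m^-(s))/2\le K^{-2}$. So with probability at least $1-1/K$, the children sum to exactly $\Sigma^+(s)$.

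By the central limit theorem, $K^{-1/2}(\Sigma^+(s),\Sigma^+(s'))$ tends to a centered Gaussian pair with variances $\alpha(s),\alpha(s')$ and correlation $\rho_j(s,s')$. By Sheppard's formula, the product of the signs of this pair has mean $\frac2\pi\arcsin\rho_j(s,s')$. The frozen neighbor and the tie-breaking rule have no effect in the limit. Conditioning on the clock of the root and using dominated convergence gives $r_{j+1}$.

For neutrality, the Berry--Esseen theorem shows that the expectations in~\eqref{eq:last} tend to $0$ uniformly over $s\ge s_0$, for each $s_0>0$. Times $s<s_0$ contribute at most $s_0$. This proves the claim.

\paragraph*{Step two: decorrelation.} Fix $\gamma\in(0,1/2)$ and an integer $N\ge2$. We find $k$ and times $t_1<\dots<t_N$, later than $T$ and at least $1$ apart, with $r_k(t_i,t_{i'})\le\gamma$ for all $i<i'$.

Let $d_j=1-\rho_j$ and $\Theta(d)=\frac2\pi\arccos(1-d)$. Since $\rho_{j+1}(t,t')\le r_{j+1}(t,t')/\alpha(t)$, we have
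\begin{equation}\label{eq:dj}
d_{j+1}(t,t')\ge\E\bigl[\Theta(d_j(L,L'))\,;\ L\text{ exists}\bigr].
\end{equation}
The function $\Theta$ is increasing, with $\Theta(d)\ge0.9\sqrt d$ and $\Theta(d)>d$ on $(0,1)$. Choose $u$ so large that $\theta=1-2e^{-u}\ge0.6$ and, for some $c>0$, we have $\theta\Theta(d)\ge d+c$ on $[1/12,1-\gamma]$.

Put $b_j=1+ju$ and $t_i=T+ib_k$, with $k$ to be chosen. For $j\le k$, let $D_j$ be the infimum of $d_j(t,t')$ over $t\ge b_j$ and $t+b_j\le t'\le t_N$. With probability at least $\theta$, both $L\ge t-u$ and $L'\ge t'-u$. So~\eqref{eq:dj} gives
\[
D_{j+1}\ge\theta\Theta(D_j)\ge\tfrac12\sqrt{D_j}.
\]
Also $d_0(t,t')\ge(\alpha(t')-\alpha(t))/2$, so $D_0\ge e^{-t_N}/2$. Hence $4D_j\ge(4D_0)^{2^{-j}}$, and $D_j\ge1/12$ once $2^j\ge t_N$. After at most $\lceil1/c\rceil$ further steps, $D_j\ge1-\gamma$, and this persists. Since $t_N=O(k)$, a large $k$ has $D_k\ge1-\gamma$, as required.

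\paragraph*{Step three: many attempts.} Let $p>0$ be the probability that during a unit interval none of the $R$ roots rings and the $Q$ listed nodes ring in order. Choose $J$ with $(1-p)^J\le\eta/2$.

Let $\gamma\le\eta$ be small and $N$ large, and increase $T$ so that $e^{-T}\le\gamma$. The first two steps give a tree $F$ that is $\gamma$-neutral at all times and has $\E[Y^+(t_i)Y^+(t_{i'})]\le2\gamma$ for $i\ne i'$. Let $E_i$ be the event that all $R$ upper envelopes equal $-1$ at $t_i$. Then
\[
\Pr[E_i]=2^{-R}+O_R(\gamma),\qquad\Pr[E_i\cap E_{i'}]\le4^{-R}+O_R(\gamma).
\]
By Chebyshev's inequality, for suitable $\gamma$ and $N$, at least $J$ of the $E_i$ occur with probability at least $1-\eta/2$.

Each $E_i$ is determined by the signals and the clocks up to $t_i$. Given this history, the interval $(t_i,t_i+1]$ has the ring pattern above with probability $p$. So the probability that $J$ attempts are made and the first $J$ all fail is at most $\eta/2$. Take $T'=t_N+1$.
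\end{proof}

\section{Omitted Proofs From Section~\ref{sec:source}}\label{app:source}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
The root $c$ has as children $V$ coins, $h$ leaves and $h$ drivers. Each driver has as children $r$ slots and $r+2$ flickers. Let $S$ be the first ring of $c$. Let $Z$ be the sum of the values of the locked coins, which is a symmetric random variable. We choose the parameters in order, so that each of the following events fails with probability at most $\varepsilon/10$.

\begin{enumerate}
\item \emph{All coins are locked, and $|Z|\ge2$.} Take $V$ large, and then take the coins large.

\item \emph{At time $S$, the number of drivers that have rung plus the sum of the leaves exceeds $V+1$.} Given $S$, this quantity has mean $h\alpha(S)$ and variance at most $2h$. Take $h$ large.

\item \emph{By time $t_0$, the center of every coin has rung, $c$ has rung, and every leaf of $c$ has rung after $S$.} Take $t_0$ large.

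\item \emph{No driver's lower envelope equals $-1$ during $[0,t_0+W]$.} Set $\eta=1/r$, and require the flickers to be $1/r$-neutral. At time $s$, the lower envelopes of a driver's children have a sum with mean at least $r\alpha(s)-4$ and variance at most $2r+2$. Given the clocks of the drivers, there are finitely many rings to check. By Chebyshev's inequality and dominated convergence, a large $r$ works for all such flickers and inputs.

\item \emph{During some subinterval of $[t_0,T']$, all flickers have upper envelope $-1$, and the drivers, then $c$, and then the leaves of $c$ ring.} Choose the flickers by Lemma~\ref{lem:flicker}, with $R=h(r+2)$, $Q=2h+1$, $T=t_0$ and error $\min\{1/r,\varepsilon/10\}$.
\end{enumerate}

Suppose that all five events hold, and let the parent of $c$ behave arbitrarily. By events 2 and 4, $c$ announces $+1$ at $S$. Up to time $t_0+W$, the sum of her drivers and leaves cannot decrease while she shows $+1$. So she shows $+1$ throughout $[S,t_0+W]$.

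From time $t_0$ on, the coins sum to $Z$, and at time $t_0$ all leaves of $c$ show $+1$. If $Z\ge2$, her neighbors sum to at least $h-h+2-1>0$ from then on, so she shows $+1$ forever. Suppose instead that $Z\le-2$. In the interval of event 5, the neighbors of a driver sum to at most $r-(r+2)+1<0$, so all drivers turn to $-1$. By Lemma~\ref{lem:ratchet}, $c$ shows $-1$ forever after.

Thus, outside an event of probability $\varepsilon/2$, both envelopes are nonnegative before $t_0$, equal to $1$ on $[t_0,t_0+W]$, at least $\sgn Z$ after $t_0$, and equal to $\sgn Z$ from $t_1=\max\{T',t_0+W\}$ on. Since $\E\sgn Z=0$, the proposition follows.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:relay}}\label{app:relay}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
The children of $c$ are four leaves and four flickers. The flickers come from Lemma~\ref{lem:flicker} with $R=4$, $Q=5$, $T=w$ and $\eta=1/200$. By Fact~\ref{fact:finite}, we can choose $T_*>T'$ so that each flicker's upper envelope is constant on $[T_*,\infty)$ with probability at least $1-\eta$. Almost surely such a constant is $\pm1$.

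For (a), couple the runs under $\pi_{S,+1}$ and $\pi_{S,-1}$. Up to time $T_*$ the first dominates the second. They differ at $c$ at time $t$ if $c$ rings in $(S,t]$ and no other node of the cell has rung by $t$, which has positive probability. The two expectations are negatives of each other, because the signals are fair. This proves (a).

For (b), by symmetry let $\zeta=-1$. With probability at least $1-\eta$, Lemma~\ref{lem:ratchet} applies during $[w,T_*]$ with the flickers as drivers. Then $c$ and her leaves show $-1$ at $T_*$. Except with probability $4\eta+((1+\eta)/2)^4$, some flicker has upper envelope $-1$ on all of $[T_*,\infty)$. In that case the neighbors of $c$ sum to at most $-4+2+1<0$ from then on, and she never changes. The total failure probability is at most $5\eta+((1+\eta)/2)^4<1/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:latch}]
Let $w=\max\{5,\ln(8/\varepsilon)\}$, and take the cell and $T_*$ from Lemma~\ref{lem:cell}. The root $v$ has as children $M$ cells and $2M$ slots, and $\eta=1/M$. We consider either envelope of $v$ and let $M\to\infty$. All estimates are uniform over the input and over $t$.

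Condition on the clock of $v$, and suppose that its first ring $S$ is at most $w$. Let $\Sigma^\pm(s)$ now denote the sums of the envelopes of the slots alone. For each $\zeta\in\{\pm1\}$, let $Z^\zeta(s)$ be the sum of the cells when they are run with the parent trajectory $\pi_{S,\zeta}$. Each of these is a sum of independent variables.

\paragraph*{The first announcement.} At time $S$ the cells have not yet seen $v$. They are symmetric, with variance $\alpha(S)$ each, and $|\E\Sigma^\pm(S)|\le2$. The central limit theorem applies to the sum of the cells plus either of $\Sigma^\pm(S)$. So the first announcement $\xi$ of $v$ has conditional mean $o(1)$.

\paragraph*{Recording.} Let $s$ be one of the finitely many rings of $v$ in $(S,T_*]$. By Lemma~\ref{lem:cell}(a), $\zeta Z^\zeta(s)/M$ tends in probability to a positive constant for both values of $\zeta$. Meanwhile $\Sigma^\pm(s)/M\to0$. So with probability $1-o(1)$, at all these rings and for both $\zeta$,
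\[
\zeta Z^\zeta(s)>|\Sigma^-(s)|+|\Sigma^+(s)|+1.
\]
On this event, induction over the rings shows that $v$ follows $\pi_{S,\xi}$ up to time $T_*$.

By Lemma~\ref{lem:cell}(b), with probability $1-o(1)$ and for both $\zeta$, at least $7M/8$ cells equal $\zeta$ throughout $[T_*,\infty)$ when run under $\pi_{S,\zeta}$. After $T_*$ that trajectory is the least favorable one for $\zeta$. By monotonicity, the actual sum $Z(s)$ of the cells therefore satisfies
\[
\tfrac34M\le\xi Z(s)\le M\qquad\text{for all }s\ge T_*.
\]

\paragraph*{Reading.} Fix $t\ge S$, and let $L$ be the last ring of $v$ by time $t$. If $L\le T_*$, then $v$ shows $\xi$ at $t$. Otherwise, with probability $1-O(1/M)$, both $\Sigma^\pm(L)$ are within $M/8$ of their means $2Mm^\pm(L)$, where $m^\pm$ are the profiles of the input. Then at time $L$:
\begin{itemize}
\item If $\xi=1$, the neighbors of $v$ sum to at least $\frac34M-\frac58M-1>0$.
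\item If $\xi=-1$ and $m^+(L)\le1/4$, they sum to at most $-\frac34M+\frac58M+1<0$.
\item If $m^-(L)\ge3/4$, which forces $L>T_*$, they sum to at least $\frac{11}8M-M-1>0$.
\end{itemize}
So with probability $1-o(1)$, the value of $v$ at $t$ is at least $\xi$, equals $\xi$ if $m^+(L)\le1/4$, and equals $1$ if $m^-(L)\ge3/4$. For $t<S$ it is $0$.

We now remove the conditioning by dominated convergence. The clock is exceptional if $S>w$, or if $t\ge w$ and it has no ring in $[t-w,t]$. This has probability at most $2e^{-w}\le\varepsilon/4$. The three conclusions thus hold with error $\varepsilon/2+o(1)$, and we take $M$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The root has as children $K$ coins, each $1/K$-neutral at all times, and $\lceil a_i\sqrt{\pi K/2}\rceil$ slots labeled $i$. Write $g^\pm=\sum_ia_im_{H_i}^\pm$, and consider $K^{-1/2}\Sigma^\pm(s)$ as $K\to\infty$.

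The slots contribute mean $\sqrt{\pi/2}\,g^\pm(s)+o(1)$ and variance $O(K^{-1/2})$. By the Berry--Esseen theorem, the contribution of the coins tends to a centered Gaussian of variance $\alpha(s)$, uniformly over $s\ge s_0>0$. Hence
\[
\E\sgn\bigl(\Sigma^\pm(s)\pm\tfrac32\bigr)=\psi\bigl(g^\pm(s)/\sqrt{\alpha(s)}\bigr)+o(1),
\]
uniformly over $s\ge s_0$ and over the inputs. Substitute this into~\eqref{eq:last}. Times before $s_0$ cause an error of at most $2s_0$, so we take $s_0=\eta/4$ and $K$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Unfolding the definition of $\Lambda$ gives
\[
(\Lambda^k\one_B)(t)=\E\Bigl[\prod_{i=1}^k\alpha(t-\Gamma_i)^{-1/2}\,;\ t-\Gamma_k\in B\Bigr].
\]
Every factor is at least $1$, which gives the lower bound in~\eqref{eq:delay}. The upper bound follows from H\"older's inequality with exponents $3/2$ and $3$, because the exponential formula for Poisson processes gives
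\[
\E\prod_{i:\,\Gamma_i<t}\alpha(t-\Gamma_i)^{-3/4}\le\exp\int_0^\infty\bigl(\alpha(s)^{-3/4}-1\bigr)\,ds<\infty.
\]
In particular, $\Psi$ and $\Lambda$ are $C_0$-Lipschitz in the supremum norm.

Next, $|\psi(x)-x|=O(|x|^{3/2})$, and $\int_0^te^{s-t}\alpha(s)^{-3/4}ds$ is bounded in $t$. Therefore
\[
\|\kappa^{-1}\Psi(\kappa g)-\Lambda g\|_\infty=O\bigl(\sqrt\kappa\,\|g\|_\infty^{3/2}\bigr).
\]
Iterating, $\kappa^{-1}\Psi^\ell(\kappa g)\to\Lambda^\ell g$ as $\kappa\to0$, uniformly over times and over $\|g\|_\infty\le1$. Fix $\kappa$ so that $\Psi(10\kappa^{-1}\Psi^\ell(\kappa g))$ is always within $\eta/2$ of $\Psi(10\Lambda^\ell g)$.

Now compose $\ell+1$ gadgets from Lemma~\ref{lem:average}. The first has weights $(\kappa/2,\kappa/2)$, the next $\ell-1$ have weight $1$, and the last has weight $10/\kappa$. Since $\Psi$ is monotone and Lipschitz, their errors can be chosen so that they contribute at most $\eta/2$ to the output.
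\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relay}]
Take the latch of Lemma~\ref{lem:latch} with error $\varepsilon/2$. This fixes $w$, $T_*$ and $\eta$. As its input, use the filter of Lemma~\ref{lem:filter} with error $\eta/2$ and a large $\ell$. Let $\mu^\pm$ be the profiles of the filter's output. We check the conditions of Lemma~\ref{lem:latch} for $\mu^\pm$, with $o(1)$ referring to $\ell\to\infty$.

Since $|g^\pm|\le1$, inequality~\eqref{eq:delay} shows that for $s\le T_*$ and large $\ell$,
\[
|\mu^\pm(s)|\le10(\Lambda^{\ell+1}\one)(s)+\eta/2\le10C_0\Pr[\Gamma_{\ell+1}\le T_*]^{1/3}+\eta/2\le\eta.
\]
Since $g^-\ge-\varepsilon$, we also have $\mu^-\ge-10C_0\varepsilon-\eta/2\ge-1/4$ at all times. So Lemma~\ref{lem:latch} applies, and (a) follows.

For (b), we have $|g^+|\le\varepsilon+\one_B$, where $B$ is the set of nonnegative times outside the stated window. For $s\in[t-w,t]$,
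\[
\mu^+(s)\le10C_0\varepsilon+10C_0\Pr\bigl[|\Gamma_{\ell+1}-\ell|>\varepsilon\ell-w\bigr]^{1/3}+\eta/2\le0.15+o(1)\le\tfrac14.
\]
The second conclusion of Lemma~\ref{lem:latch} gives (b).

For (c), we have $I\subseteq[0,\infty)$ and $g^-\ge\frac12\one_I-\varepsilon$. Let $t\in I+\ell$ and $s\in[t-2w,t]$. The interval $s-I$ has length $\ell$, and its right endpoint lies in $[\ell-2w,2\ell]$. So it contains $[\ell/2,\ell-2w]$ or $[\ell,3\ell/2]$. By the central limit theorem, $\Pr[s-\Gamma_\ell\in I]\ge1/2-o(1)$. Inequality~\eqref{eq:delay} now gives
\[
(\Lambda^\ell g^-)(s)\ge\tfrac14-o(1)-C_0\varepsilon\ge\tfrac15.
\]
It follows that for all $s\in[t-w,t]$,
\[
\mu^-(s)\ge(1-e^{-w})\psi(2)-e^{-w}-\eta/2\ge\tfrac34.
\]
The third conclusion of Lemma~\ref{lem:latch} gives (c).
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:accurate}}\label{app:accurate}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
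Let $q=1/2-\delta$. Write $S(x)$ for the first ring of $x$, and $\tau(x)$ for the first time she announces $-1$, with $\tau(x)=\infty$ if $x\notin U$. For $x\in U$, call the neighbors that show $-1$ at time $\tau(x)$ her \emph{helpers}. Helpers have smaller $\tau$.

If $x\in U$ and $X(x)=1$, then $x$ has a helper. If she has exactly one, we call her a \emph{follower}. All other neighbors $y$ of a follower $x$ must be silent at time $\tau(x)$, so they satisfy $S(y)>S(x)$.

\paragraph*{Errors from a subtree.} In a rooted subtree, define \emph{suspect} nodes recursively. A node $x$ is suspect if there is a downward path $x=x_0,\dots,x_j$, with $j\ge0$ and $S(x_0)>\dots>S(x_{j-1})$, such that $X(x_j)=-1$ or $x_j$ has two suspect children. This depends only on the clocks and signals of $x$ and her descendants.

We claim that $x$ is suspect if $\tau(x)$ is smaller than $\tau$ of her parent. Start at $x$, and move from each follower to her helper until a non-follower $x_j$ is reached. The path goes downward, because $\tau$ decreases along it. The follower property gives the required order of first rings. Finally, either $X(x_j)=-1$ or $x_j$ has two helpers. These helpers are her children, and they are suspect by induction on height. This proves the claim.

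Put $\beta=2e^\Delta q$, and assume $4\Delta^2e^{2\Delta}q\le1$. By independence and induction on height, a node is suspect with probability at most
\[
\sum_{j\ge0}\frac{\Delta^j}{j!}\,(q+\Delta^2\beta^2)=e^\Delta(q+\Delta^2\beta^2)\le\beta.
\]

\paragraph*{Errors along the path.} Fix a path $P$ with $k$ nodes, and root the rest of the tree away from it. Call $x\in P$ \emph{special} if $X(x)=-1$ or $x$ has a suspect neighbor outside $P$. These events are independent of each other and of the clocks on $P$. Each has probability at most $q'=q+\Delta\beta$.

Suppose that $P\subseteq U$, and consider a maximal run of non-special nodes. Each of them has a helper, and all of their helpers lie on $P$. So $\tau$ has no local minimum in the interior of the run, which means that it increases to a peak and then decreases. Every node of the run other than the peak has a neighbor on $P$ with larger $\tau$, and is therefore a follower. Hence $S$ also increases toward the peak from both sides.

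For a run of $m$ nodes, the first rings are in such an order with probability $2^{m-1}/m!$. This is at most $B(4\Delta)^{-m}$, where $B=e^{8\Delta}$. Distinct runs use distinct clocks, and $j$ special nodes leave at most $j+1$ runs. Summing over the set of special nodes,
\[
\Pr[P\subseteq U]\le\sum_{j=0}^k\binom kj(q')^jB^{j+1}(4\Delta)^{-(k-j)}=B\Bigl(\frac1{4\Delta}+Bq'\Bigr)^k.
\]
This is at most $B(2\Delta)^{-k}$ when $q$ is small enough in terms of $\Delta$.
\end{proof}

\end{document}
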